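# TeamQueue Parallel Revision: Complete Postulates for Transitions, and Limits for Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandler & Booth use TeamQueue order aggregation to extend iterated belief revision from sentences to sets of sentences. They prove several postulates sound for their construction and leave its characterisation open. For finitely generated languages and consistent inputs, we give three postulates that hold of a prior ordering, an input and a posterior ordering exactly when some TeamQueue operator performs that transition. They are strictly stronger than the known ones. We also characterise the parallel extensions of any given AGM and Darwiche–Pearl serial operator, in two settings. In the first, the aggregator and the final revision may vary with the state and the input. In the second, the aggregator is fixed and the final revision is natural or lexicographic. Finally, neither the full class of TeamQueue operators nor its synchronous subclass can be characterised, uniformly in the language, by postulates that inspect boundedly many non-singleton revisions.

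## 1 Introduction

Learning several things at once is not the same as learning their conjunction. The immediate beliefs may coincide, but the two changes can leave an agent differently placed when one of the items is later contradicted. Postulates for such iterated *parallel* revision were proposed by Zhang [2004] and by Delgrande & Jin [2012].

Chandler & Booth [2025b] supply a qualitative construction. The agent revises by each input sentence separately, merges the resulting orderings with a TeamQueue (TQ) aggregator, and revises the merged ordering by the conjunction of the inputs. Their main result is that this validates the postulates (Conj), (PC3), (PC4) and (S) endorsed by Delgrande & Jin. They name characterisation as their first open problem, in particular for serial operators satisfying the AGM and Darwiche–Pearl postulates. The aggregators themselves have been characterised [Booth and Chandler, 2019; Chandler and Booth, 2025a], but we know of no completeness result for the revision construction. The difficulty is that neither the serial revisions nor their aggregate are visible in its output.

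Our main theorem determines exactly which changes of ordering the construction can perform. For an input of $n$ sentences, (PC3) and (PC4) allow later beliefs to be assembled from all $2^n$ conjunctions of input sentences. We show that TQ revision uses at most $n+2$ of these: the empty conjunction, the single sentences and the full conjunction. Together with (Conj) and one further postulate, this restriction is complete for transitions.

We then turn from transitions to whole operators. We obtain representation theorems relative to a given serial operator, for the two settings described in the abstract. We also show that, when the serial operators are left unspecified, postulates of bounded width cannot characterise the class over all finitely generated languages.

Sections 2 and 3 give the background. Section 4 presents the main theorem, Section 5 the representation theorems and Section 6 the impossibility result. Section 7 lists what remains open. All theorems and propositions are proved in the appendix.

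## 2 Background on serial belief revision

Let $L$ be a finitely generated propositional language with set of worlds $W$. In set-theoretic expressions, a sentence stands for its set of models. Inputs to revision are consistent throughout. In formulas that intersect belief sets, we read $[\Psi\ast B]$ as $L$ when $B$ is inconsistent.

Given the AGM postulates [Alchourrón *et al.*, 1985], each belief state $\Psi$ carries a total preorder (TPO) $\preccurlyeq_\Psi$ on $W$ such that the belief set $[\Psi\ast B]$ has models $\min(\preccurlyeq_\Psi,B)$ [Katsuno and Mendelzon, 1991].

**Definition 1.** A TPO $\preccurlyeq'$ is a *$K$-shift* of a TPO $\preccurlyeq$ iff the two agree on $K$ and on $W\setminus K$ and, for all $x\in K$ and $y\notin K$,
$$x\preccurlyeq y\Rightarrow x\preccurlyeq' y,\qquad x\prec y\Rightarrow x\prec' y .$$
It is a *DP revision of $\preccurlyeq$ by $K$* iff, in addition, $\min(\preccurlyeq',W)=\min(\preccurlyeq,K)$.

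A serial operator $\ast$ satisfies both the AGM postulates and those of Darwiche & Pearl [1997] iff $\preccurlyeq_{\Psi\ast A}$ is always a DP revision of $\preccurlyeq_\Psi$ by $A$. We then call it a *DP operator*.

Two examples will recur. *Natural* revision [Boutilier, 1996] moves $\min(\preccurlyeq,A)$ to the front. *Lexicographic* revision [Nayak *et al.*, 2003] moves all of $A$ to the front. Neither changes any other comparison.

A DP revision by $K$ satisfies *Independence* [Booth and Meyer, 2006; Jin and Thielscher, 2007] iff $x\in K$, $y\notin K$ and $x\preccurlyeq y$ imply $x\prec' y$.

## 3 Background on parallel belief revision

### 3.1 Postulates

A parallel operator $\circledast$ maps a state $\Psi$ and a finite, nonempty, consistent set $S=\{A_1,\dots,A_n\}$ to a state. Sets are listed according to a fixed enumeration of $L$. When $\Psi$ and $S$ are understood, we write
$$\preccurlyeq\ =\ \preccurlyeq_\Psi,\qquad \preccurlyeq_A\ =\ \preccurlyeq_{\Psi\ast A},\qquad \preccurlyeq'\ =\ \preccurlyeq_{\Psi\circledast S},\qquad C=\textstyle\bigwedge S .$$
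Let $(S\mid x)$ be the set of members of $S$ true at $x$. In semantic form, the postulates that concern us are:

- **(Conj)** $\min(\preccurlyeq',W)=\min(\preccurlyeq,C)$.
- **(PC3)** If $(S\mid y)\subseteq(S\mid x)$ and $x\prec y$, then $x\prec' y$.
- **(PC4)** If $(S\mid y)\subseteq(S\mid x)$ and $x\preccurlyeq y$, then $x\preccurlyeq' y$.

The postulate (S) says that $\preccurlyeq$ and $\preccurlyeq'$ have the same minimal elements in each set $\{x:(S\mid x)=S'\}$. It follows from (PC3) and (PC4), which make the two orders agree on such a set.

### 3.2 The TeamQueue construction

Say that a set *factors over* a family of sets iff it is the union of a subfamily. The *levels* $T_1,\dots,T_m$ of a TPO are its indifference classes, from lowest to highest. Its *remainders* are the sets $R_k=T_k\cup\dots\cup T_m$.

**Definition 2.** A TPO $\sqsubseteq$ is a *TQ aggregate* of a profile $\langle\preccurlyeq_1,\dots,\preccurlyeq_n\rangle$ of TPOs iff each of its levels $T_k$ factors over the sets $\min(\preccurlyeq_i,R_k)$. A *TQ aggregator* $\oplus$ assigns a TQ aggregate to every profile. The *synchronous* (STQ) aggregator always takes $T_k=\bigcup_i\min(\preccurlyeq_i,R_k)$.

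**Definition 3** [Chandler and Booth, 2025b]**.** The operator $\circledast$ is a *TQ operator* iff there are a DP operator $\ast$, a TQ aggregator $\oplus$ and a DP operator $\ast'$ on TPOs such that, for all $\Psi$ and $S$,

- **(Agg)** $\preccurlyeq_{\Psi\circledast S}\ =\ \oplus\langle\preccurlyeq_{\Psi\ast A_1},\dots,\preccurlyeq_{\Psi\ast A_n}\rangle\ast'\bigwedge S$.

It is an *STQ operator* iff $\oplus$ can be taken to be synchronous. We call $\ast'$ the *final revision*.

## 4 Complete postulates for TeamQueue transitions

### 4.1 Two new postulates

We first restate (PC3) and (PC4), in a form close to Delgrande & Jin's syntactic versions. Let $S^\wedge=\{\bigwedge S':S'\subseteq S\}$, where $\bigwedge\varnothing=\top$.

**Proposition 1.** *(PC3) and (PC4) hold iff, for every $U\subseteq W$, $\min(\preccurlyeq',U)$ factors over the sets $\min(\preccurlyeq,U\cap A)$ with $A\in S^\wedge$.*

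Our first postulate, *Prior Factoring*, removes the intermediate conjunctions from this list:

- **(PF)** For every $U\subseteq W$, $\min(\preccurlyeq',U)$ factors over the sets $\min(\preccurlyeq,U\cap A)$ with $A\in S\cup\{\top,C\}$.

The second, *Retention*, concerns the case in which no input sentence would by itself lead the agent to believe them all. An agent who then learns that they are not all true still believes that one of them is:

- **(Ret)** If $\min(\preccurlyeq,A)\nsubseteq C$ for all $A\in S$, then $\min(\preccurlyeq',W\setminus C)$ factors over the sets $\min(\preccurlyeq,A\setminus C)$ with $A\in S$.

Unions of model sets correspond to intersections of belief sets, so the syntactic forms are:

- **(PF$_{\rm b}$)** For every consistent $B$, there is $X\subseteq S\cup\{\top,C\}$ such that $[(\Psi\circledast S)\ast B]=\bigcap_{A\in X}[\Psi\ast A\wedge B]$.
- **(Ret$_{\rm b}$)** If $C\notin[\Psi\ast A]$ for all $A\in S$, there is $X\subseteq S$ such that $[(\Psi\circledast S)\ast\neg C]=\bigcap_{A\in X}[\Psi\ast A\wedge\neg C]$.

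Call $\langle\preccurlyeq,S,\preccurlyeq'\rangle$ a *TQ transition* iff there are a TQ operator $\circledast$ and a state $\Psi$ with $\preccurlyeq_\Psi\,=\,\preccurlyeq$ and $\preccurlyeq_{\Psi\circledast S}\,=\,\preccurlyeq'$. Our main result is:

**Theorem 1.** *Let $\preccurlyeq$ and $\preccurlyeq'$ be TPOs on $W$, and let $S$ be finite, nonempty and consistent. Then $\langle\preccurlyeq,S,\preccurlyeq'\rangle$ is a TQ transition iff it satisfies (Conj), (PF) and (Ret).*

By Proposition 1, the left-to-right direction contains Chandler & Booth's soundness results for (Conj), (PC3), (PC4) and (S). The other direction shows that nothing further of this kind can be added. Every constraint on prior, input and posterior that holds for all TQ operators follows from our three postulates.

Both new postulates are needed:

**Proposition 2.** *Some triple with $|S|=3$ satisfies (Conj), (PC3), (PC4) and (Ret) but not (PF). Some triple with $|S|=2$ satisfies (Conj), (PC3), (PC4) and (PF) but not (Ret).*

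### 4.2 Consequences

Parallel revision is commonly motivated by Konieczny & Pino Pérez's [2000] circuit with two components. Having learned of each that it works, an agent who finds the second faulty should go on trusting the first. Chandler & Booth show that TQ revision can deliver this. Theorem 1 shows that it cannot deliver the corresponding result for three components.

**Example 1.** Let the atoms $p,q,r$ say that three components work, and let all worlds be tied in $\Psi$. The agent revises by $\{p,q,r\}$ and then by $\neg r$. By (PF), the resulting set of models is a nonempty union of some of $\neg r$, $p\wedge\neg r$ and $q\wedge\neg r$. None of these entails $p\wedge q$. So, for *every* TQ operator,
$$p\wedge q\notin[(\Psi\circledast\{p,q,r\})\ast\neg r].$$

The remedy is to give the intermediate conjunctions queues of their own. Doing so yields exactly the transitions allowed by the older postulates:

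**Corollary 1.** *A triple $\langle\preccurlyeq,S,\preccurlyeq'\rangle$ satisfies (Conj), (PC3) and (PC4) iff $\langle\preccurlyeq,S^\wedge,\preccurlyeq'\rangle$ is a TQ transition.*

## 5 Extending a given serial operator

Now fix a DP operator $\ast$. Call $\circledast$ a *local TQ extension* of $\ast$ iff, for each $\Psi$ and $S$, $\preccurlyeq'$ is a DP revision by $C$ of some TQ aggregate of $\langle\preccurlyeq_A\rangle_{A\in S}$. This is (Agg), except that $\oplus$ and $\ast'$ may vary with $\Psi$ and $S$. The relevant postulate is *Serial Factoring*:

- **(SF)** For every $U\subseteq W$, $\min(\preccurlyeq',U)$ factors over $\min(\preccurlyeq,U\cap C)$ and the sets $\min(\preccurlyeq_A,U)$ with $A\in S$.

Syntactically, $[(\Psi\circledast S)\ast B]$ must be the intersection of some of the belief sets $[\Psi\ast B\wedge C]$ and $[(\Psi\ast A)\ast B]$, for $A\in S$.

**Theorem 2.** *Let $\ast$ be a DP operator.*

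*(a) $\circledast$ is a local TQ extension of $\ast$ iff (Conj) and (SF) hold.*

*(b) The final revisions can all be chosen to satisfy Independence iff, in addition, $\min(\preccurlyeq',U)\setminus C$ always factors over the sets $\min(\preccurlyeq_A,U)$ with $A\in S$.*

Since $\ast$ is arbitrary, this applies to any subclass of the DP operators: one adds the postulates for that subclass.

When the final revision is natural or lexicographic, we can also meet the requirement in Definition 3 that one aggregator serve throughout. Put $K=\min(\preccurlyeq,C)$ in the natural case and $K=C$ in the lexicographic case, so that $K$ depends on $\Psi$ and $S$.

- **(Top)** In $\preccurlyeq'$, the worlds of $K$ strictly precede all others and are ordered as in $\preccurlyeq$.
- **(UF)** For every profile $\langle\preccurlyeq_1,\dots,\preccurlyeq_n\rangle$ and nonempty $U\subseteq W$, there is a nonempty $X\subseteq\{1,\dots,n\}$ with the following property. Whenever $\langle\preccurlyeq_{\Psi\ast A}\rangle_{A\in S}$ is that profile, $\big(\bigcup_{i\in X}\min(\preccurlyeq_i,U)\big)\setminus K$ is either empty or equal to $\min(\preccurlyeq_{\Psi\circledast S},U\setminus K)$.

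**Theorem 3.** *Let $\ast$ be a DP operator and let $\ast'$ be natural or lexicographic revision. Then $\circledast$ satisfies (Agg) for $\ast$, $\ast'$ and some TQ aggregator iff (Top) and (UF) hold.*

In the natural case, which Chandler & Booth single out, (Top) is just (Conj), and (Agg) gives $\preccurlyeq_{\Psi\circledast\{A\}}\,=\,\preccurlyeq_{\Psi\ast A}$. This subclass is therefore characterised in terms of $\circledast$ alone: revision by singletons must be a DP operator, and (Conj) and (UF) must hold with it in the role of $\ast$.

## 6 Limits to characterisation

For other final revisions, $\ast$ need not be recoverable from singleton inputs. One might hope to eliminate it from the postulates, as Theorem 1 does for single transitions. For whole operators, this is impossible with postulates of the usual kind.

**Theorem 4.** *For every $k$, there are a finitely generated language and a parallel operator $\circledast$ on its TPOs such that:*

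*(i) $\circledast$ is not a TQ operator, nor even a local TQ extension of any DP operator;*

*(ii) given any $k$ pairs $\langle\Phi,S\rangle$, some TQ operator with lexicographic final revision agrees with $\circledast$ on those pairs and on all singleton inputs.*

*There is likewise, for every $k$, an operator that is not an STQ operator but satisfies (ii) with "STQ" in place of "TQ".*

Say that a postulate has *width $k$* iff every violation is witnessed by $k$ pairs $\langle\Phi,S\rangle$. By this we mean that any operator agreeing with the violator on these pairs and on all singleton inputs violates the postulate too. Such a postulate may quantify freely over worlds and sets of worlds. All the postulates of Sections 3.1 and 4.1 have width 1.

The operators of Theorem 4 satisfy every postulate of width $k$ that is sound for the class in question. Hence:

**Corollary 2.** *There is no $k$ for which a set of postulates of width $k$, finite or infinite, characterises the TQ operators over all finitely generated languages. The same holds for the STQ operators, and for either class with the final revision fixed to be lexicographic.*

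The proof hides an inconsistency in a long cycle. This strategy was used for distance operators by Schlechta [2004] and Ben-Naim [2006], and width is modelled on their notion of a normal characterisation. Turán & Yaggie [2014] obtain non-characterisability results by model-theoretic means. Our majority vote among operators is the near-unanimity device of universal algebra [Baker and Pixley, 1975].

## 7 Concluding comments

The transitions of TQ parallel revision are exactly those satisfying (Conj), (PF) and (Ret). The construction is thus more restrictive than its known properties suggested, and Example 1 indicates that the restriction is not always welcome.

Several questions remain. We have not determined which transitions are performed by *synchronous* operators. Theorem 3 does not cover other final revisions, such as restrained revision. Finally, Corollary 2 leaves room for an informative characterisation of the full class by a schema of unbounded width.

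## Appendix: proofs

### Four lemmas

The first lemma is a familiar consequence of the Darwiche–Pearl postulates (compare [Booth and Chandler, 2020]). The second is from [Chandler and Booth, 2025a, Theorem 3]. We include their short proofs.

**Lemma 1.** *Let $\preccurlyeq'$ be a $K$-shift of $\preccurlyeq$, and let $y\in\min(\preccurlyeq',U)$.*

*(a) If $y\in K$, then $y\in\min(\preccurlyeq,U\cap K)\subseteq\min(\preccurlyeq',U)$.*

*(b) If $y\notin K$, then $y\in\min(\preccurlyeq,U)\subseteq\min(\preccurlyeq',U)$.*

**Proof:** Part (a) holds because the orders agree on $K$. For (b), since $y\notin K$, we have $x\prec y\Rightarrow x\prec' y$ and $x\preccurlyeq y\Rightarrow x\preccurlyeq' y$ for every $x$. The first implication gives the membership and the second the inclusion. □

**Lemma 2.** *If $\sqsubseteq$ is a TQ aggregate of $\langle\preccurlyeq_i\rangle_i$, then each $\min(\sqsubseteq,U)$ factors over the sets $\min(\preccurlyeq_i,U)$. In particular, if all the $\preccurlyeq_i$ agree on $K$, then $\sqsubseteq$ agrees with them on $K$.*

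**Proof:** For $U\neq\varnothing$, let $T_k$ be the first level meeting $U$. Then $U\subseteq R_k$ and $\min(\sqsubseteq,U)=T_k\cap U$. Each $\min(\preccurlyeq_i,R_k)\cap U$ is either empty or equal to $\min(\preccurlyeq_i,U)$. For the last claim, take $U=\{x,y\}\subseteq K$. □

**Lemma 3.** *For each $A\in S$, let $\preccurlyeq_A$ be a DP revision of $\preccurlyeq$ by $A$. Let $\sqsubseteq$ be a TQ aggregate of these, and let $\preccurlyeq'$ be a DP revision of $\sqsubseteq$ by $C$. Then (Conj) and (SF) hold.*

**Proof:** Each $\preccurlyeq_A$ agrees with $\preccurlyeq$ on $C$, and so $\sqsubseteq$ does too. This gives (Conj).

Let $y\in\min(\preccurlyeq',U)$. If $y\in C$, Lemma 1(a) gives $y\in\min(\preccurlyeq,U\cap C)\subseteq\min(\preccurlyeq',U)$. If $y\notin C$, Lemmas 1(b) and 2 give some $A\in S$ with
$$y\in\min(\preccurlyeq_A,U)\subseteq\min(\sqsubseteq,U)\subseteq\min(\preccurlyeq',U).$$
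So (SF) holds. □

The fourth lemma lets us undo the final revision. Fix a TPO $\preccurlyeq'$ and a set $C$. For nonempty $R\subseteq W$, put
$$Y=\min(\preccurlyeq',R\setminus C),\qquad Z=\min(\preccurlyeq',R\cap C).$$
Call a nonempty set $T$ *legal for $R$* iff one of the following holds:

- $T=Y$;
- $T=Z$, and $z\prec' y$ for all $z\in Z$ and $y\in Y$;
- $T=Y\cup Z$, and $z\preccurlyeq' y$ for all $z\in Z$ and $y\in Y$.

**Lemma 4.** *(a) If each level $T_k$ of a TPO $\sqsubseteq$ is legal for $R_k$, then $\preccurlyeq'$ is a $C$-shift of $\sqsubseteq$.*

*(b) Let $\preccurlyeq_1,\dots,\preccurlyeq_n$ agree with $\preccurlyeq$ on $C$. Suppose that each $\min(\preccurlyeq',U)$ factors over $\min(\preccurlyeq,U\cap C)$ and the sets $\min(\preccurlyeq_i,U)$. Then every nonempty $R$ has a legal set that factors over the sets $\min(\preccurlyeq_i,R)$.*

**Proof:** (a) Each $T_k\cap C$ is either empty or equal to $\min(\preccurlyeq',R_k\cap C)$, so the two orders agree on $C$. They agree on $W\setminus C$ for the same reason.

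Let $z\in T_k\cap C$, $y\notin C$ and $z\sqsubseteq y$. Then $y\in R_k$. Take $Y$ and $Z$ for $R=R_k$, and choose $y_0\in Y$. Legality gives $z\preccurlyeq' y_0\preccurlyeq' y$. Suppose further that $z\sqsubset y$, so that $y\notin T_k$. Then either $T_k=Z$ and $z\prec' y_0$, or $T_k=Y\cup Z$ and $y_0\prec' y$. In both cases $z\prec' y$.

(b) Taking $U\subseteq C$ shows that $\preccurlyeq'$ agrees with $\preccurlyeq$ on $C$. So $Z=\min(\preccurlyeq_i,R\cap C)$ for every $i$. The set $H_i=\min(\preccurlyeq_i,R)$ is therefore $Z$, or $\min(\preccurlyeq_i,R\setminus C)$, or the union of the two. There are three cases.

1. Suppose $Y=\varnothing$. Then $H_1=Z$ is legal.

2. Suppose $\varnothing\neq Y\subseteq\min(\preccurlyeq',R)$. By the hypothesis for $U=R$, each $y\in Y$ lies in some $H_i\subseteq\min(\preccurlyeq',R)$. The union $T$ of these $H_i$ is $Y$ or $Y\cup Z$. In the latter case $Z\subseteq\min(\preccurlyeq',R)$. Either way, $T$ is legal.

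3. Otherwise, $Y$ and $Z$ are nonempty and $Z$ strictly precedes $Y$ in $\preccurlyeq'$. So $Y$, $Z$ and $Y\cup Z$ are all legal. By the hypothesis for $U=R\setminus C$, there is $X$ with $Y=\bigcup_{i\in X}\min(\preccurlyeq_i,R\setminus C)$. If $H_i=Z$ for some $i\in X$, take that set. If not, $\bigcup_{i\in X}H_i$ is $Y$ or $Y\cup Z$. □

### Proof of Proposition 1

Assume (PC3) and (PC4). Let $y\in\min(\preccurlyeq',U)$ and $A=\bigwedge(S\mid y)$. Every $x\in A$ satisfies $(S\mid y)\subseteq(S\mid x)$. So (PC3) gives $y\in\min(\preccurlyeq,U\cap A)$, and (PC4) gives $\min(\preccurlyeq,U\cap A)\subseteq\min(\preccurlyeq',U)$.

Conversely, let $(S\mid y)\subseteq(S\mid x)$ and $U=\{x,y\}$. If $x\prec' y$, there is nothing to prove. Otherwise $y\in\min(\preccurlyeq,U\cap A)\subseteq\min(\preccurlyeq',U)$ for some $A\in S^\wedge$. Since $y\in A$, also $x\in A$. Hence $y\preccurlyeq x$, which gives (PC3). If also $x\preccurlyeq y$, then $x\in\min(\preccurlyeq',U)$, which gives (PC4). □

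### Proof of Theorem 1

**Soundness.** Lemma 3 gives (Conj) and (SF). By Lemma 1, each $\min(\preccurlyeq_A,U)$ factors over $\min(\preccurlyeq,U\cap A)$ and $\min(\preccurlyeq,U)$. So (SF) implies (PF).

The first level of the aggregate $\sqsubseteq$ is $T_1=\bigcup_{A\in X}\min(\preccurlyeq,A)$ for some nonempty $X\subseteq S$. Under the antecedent of (Ret), each $\min(\preccurlyeq,A)\setminus C$ is nonempty, and so equals $\min(\preccurlyeq,A\setminus C)$. Therefore
$$\min(\preccurlyeq',W\setminus C)=\min(\sqsubseteq,W\setminus C)=T_1\setminus C=\bigcup_{A\in X}\min(\preccurlyeq,A\setminus C).$$

**Completeness.** Assume the three postulates, and put $M=\min(\preccurlyeq,C)$. We first construct the aggregate, and then serial revisions that produce it.

*Step 1: the aggregate.* For $B\in S\cup\{\top\}$, let $\preccurlyeq^L_B$ be the lexicographic revision of $\preccurlyeq$ by $B$. Then $\min(\preccurlyeq^L_B,U)$ is $\min(\preccurlyeq,U\cap B)$ if $U$ meets $B$, and is $\min(\preccurlyeq,U)$ otherwise. By (PF), these orders satisfy the hypothesis of Lemma 4(b).

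Choose a first level $T_1$ as follows.

- If $\min(\preccurlyeq,A)\subseteq C$ for some $A\in S$, let $T_1$ be that set. It equals $M$.
- Otherwise, take the nonempty $X\subseteq S$ provided by (Ret), and let $T_1=\bigcup_{A\in X}\min(\preccurlyeq,A)$. Then $T_1\setminus C=\min(\preccurlyeq',W\setminus C)$. Also, $T_1\cap C$ is $\varnothing$ or $M$, because $C\subseteq A$ for each $A\in S$.

In both cases, (Conj) makes $T_1$ legal for $W$. Choose the later levels by Lemma 4(b), and call the resulting TPO $\sqsubseteq$.

By Lemma 4(a), $\preccurlyeq'$ is a $C$-shift of $\sqsubseteq$. Moreover, $\min(\sqsubseteq,C)=\min(\preccurlyeq',C)=M=\min(\preccurlyeq',W)$. So $\preccurlyeq'$ is a DP revision of $\sqsubseteq$ by $C$. By construction:

> (†) For each $y\in T_k$ there is $B\in S\cup\{\top\}$ with $y\in\min(\preccurlyeq,R_k\cap B)\subseteq T_k$. For $k=1$, $B$ can be taken in $S$.

*Step 2: the serial revisions.* Let $r(x)$ and $t(x)$ be the indices of the levels of $x$ in $\preccurlyeq$ and $\sqsubseteq$ respectively. For $B\in S\cup\{\top\}$ and $x\in B$, define
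$$h_B(x)=\max\{t(u):u\in B,\ u\preccurlyeq x\},$$
$$\kappa_B(x)=\Big(h_B(x),\ \ r(x)-\min\{r(u):u\in R_{h_B(x)}\cap B\}\Big).$$
The last set is nonempty, since it contains any $u$ attaining the maximum. We compare these pairs lexicographically. They have three properties.

1. *On $B$, the map $\kappa_B$ represents $\preccurlyeq$.* Indeed, $h_B$ is monotone in $\preccurlyeq$. When the first coordinates are equal, the second coordinates compare as $r$ does.

2. *For $x\in B$, we have $\kappa_B(x)\le\kappa_\top(x)$.* Indeed, $h_B(x)\le h_\top(x)$. When these are equal, the number subtracted for $B$ is at least the number subtracted for $\top$.

3. *For $x\in R_k\cap B$, we have $\kappa_B(x)\ge(k,0)$, with equality iff $x\in\min(\preccurlyeq,R_k\cap B)\subseteq T_k$.* Indeed, $h_B(x)\ge t(x)\ge k$. If $h_B(x)=k$, the second coordinate is nonnegative, and it vanishes iff $x\in\min(\preccurlyeq,R_k\cap B)$. For $x$ in that minimal set, $h_B(x)=k$ holds iff the whole set lies in $T_k$.

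For $A\in S$, let $\preccurlyeq_A^\circ$ order the worlds by the *key* $\kappa_A(x)$ for $x\in A$, and $\kappa_\top(x)$ for $x\notin A$. By property 1, it agrees with $\preccurlyeq$ on $A$ and on $W\setminus A$. If $x\in A$, $y\notin A$ and $x\preccurlyeq y$, then
$$\kappa_A(x)\le\kappa_\top(x)\le\kappa_\top(y),$$
and the last inequality is strict when $x\prec y$. So $\preccurlyeq^\circ_A$ is an $A$-shift of $\preccurlyeq$.

Let $\preccurlyeq_A$ be the natural revision of $\preccurlyeq^\circ_A$ by $A$; this is the "naturalisation" step of [Booth and Chandler, 2020]. A composition of $A$-shifts is an $A$-shift, and $\min(\preccurlyeq_A,W)=\min(\preccurlyeq,A)$. So $\preccurlyeq_A$ is a DP revision of $\preccurlyeq$ by $A$. It depends on $A$ only through its models.

*Step 3: $\sqsubseteq$ is a TQ aggregate of $\langle\preccurlyeq_A\rangle_{A\in S}$.* Let $y\in T_k$. We need $A\in S$ with $y\in\min(\preccurlyeq_A,R_k)\subseteq T_k$.

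By property 3, all keys on $R_k$ are at least $(k,0)$, and the worlds of $R_k$ with key $(k,0)$ lie in $T_k$. If $R_k$ is disjoint from $\min(\preccurlyeq,A)$, then $\preccurlyeq_A$ and $\preccurlyeq_A^\circ$ agree on $R_k$. Hence:

> (‡) If $R_k\cap\min(\preccurlyeq,A)=\varnothing$ and $y$ has key $(k,0)$ in $\preccurlyeq_A^\circ$, then $A$ is as required.

Suppose first that (†) holds for $y$ with some $B=A\in S$. If $R_k$ meets $\min(\preccurlyeq,A)$, then
$$\min(\preccurlyeq_A,R_k)=R_k\cap\min(\preccurlyeq,A)=\min(\preccurlyeq,R_k\cap A),$$
and we are done. If it does not, then (‡) applies, since $\kappa_A(y)=(k,0)$ by property 3.

In the remaining case, $k\ge2$ and $y\in\min(\preccurlyeq,R_k)\subseteq T_k$. Choose $A\in S$ with $\min(\preccurlyeq,A)\subseteq T_1$. If $y\notin A$, its key is $\kappa_\top(y)=(k,0)$. If $y\in A$, then
$$y\in\min(\preccurlyeq,R_k\cap A)\subseteq\min(\preccurlyeq,R_k)\subseteq T_k,$$
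so its key is again $(k,0)$. Thus (‡) applies.

*Step 4: the operator.* Let the states be all TPOs on $W$, and choose the ingredients as follows.

- $\ast$ is lexicographic, except that revising $\preccurlyeq$ by a sentence equivalent to some $A\in S$ gives $\preccurlyeq_A$.
- $\oplus$ is synchronous, except that it sends $\langle\preccurlyeq_A\rangle_{A\in S}$ to $\sqsubseteq$.
- $\ast'$ is lexicographic, except that revising $\sqsubseteq$ by a sentence equivalent to $C$ gives $\preccurlyeq'$.

Definitions 1 and 2 constrain each value separately, so these are DP operators and a TQ aggregator. The operator that they define through (Agg) performs the given transition. □

### Proof of Proposition 2

For the first claim, take three atoms and $S=\{p,q,r\}$. Let $\preccurlyeq$ put the model of $C$ first and tie all other worlds. Let $\preccurlyeq'$ rank worlds by their number of false atoms. Then (Conj), (PC3) and (PC4) hold, and (Ret) holds vacuously. For $U=\neg r$, the set $\min(\preccurlyeq',U)$ is a singleton, whereas every nonempty set listed in (PF) has at least two elements. So (PF) fails.

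For the second claim, take two atoms and $S=\{p,q\}$. Let $\preccurlyeq$ tie all worlds, and let $\preccurlyeq'$ put the model of $C$ first and tie the others. Then (Conj), (PC3) and (PC4) hold. So does (PF), by Proposition 1, since $S^\wedge=S\cup\{\top,C\}$. The antecedent of (Ret) holds, but $\min(\preccurlyeq',W\setminus C)$ contains the model of $\neg p\wedge\neg q$. So (Ret) fails. □

### Proof of Corollary 1

The sets $S$ and $S^\wedge$ have equivalent conjunctions, so (Conj) says the same for both. Since $C\in S^\wedge$, (Ret) is vacuous for $S^\wedge$. By Proposition 1, (PF) for $S^\wedge$ is equivalent to (PC3) and (PC4) for $S$. Now apply Theorem 1. □

### Proof of Theorem 2

(a) Necessity is Lemma 3. For sufficiency, fix $\Psi$ and $S$. By (SF), Lemma 4(b) applies to $\langle\preccurlyeq_A\rangle_{A\in S}$. Applying it repeatedly gives a TQ aggregate $\sqsubseteq$ whose levels are all legal. By Lemma 4(a), $\preccurlyeq'$ is a $C$-shift of $\sqsubseteq$. By (Conj) and Lemma 2, $\min(\preccurlyeq',W)=\min(\preccurlyeq,C)=\min(\sqsubseteq,C)$.

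(b) Suppose that the final revision satisfies Independence, and let $y\in\min(\preccurlyeq',U)\setminus C$. Any $z\in\min(\sqsubseteq,U)\cap C$ would satisfy $z\prec' y$, so there is no such $z$. The set $\min(\preccurlyeq_A,U)$ found for $y$ in the proof of Lemma 3 therefore lies in $\min(\preccurlyeq',U)\setminus C$.

Conversely, the extra condition lets us take $T=Y$ in case 2 of Lemma 4(b). A level $T_k$ then meets $C$ only in cases 1 and 3. In those cases, each world of $T_k\cap C$ strictly precedes all of $R_k\setminus C$ in $\preccurlyeq'$. This is Independence. □

### Proof of Theorem 3

By Lemma 2, any TQ aggregate $\sqsubseteq$ of $\langle\preccurlyeq_A\rangle_{A\in S}$ agrees with $\preccurlyeq$ on $C$. So $\sqsubseteq\ast' C$ consists of $K$, ordered by $\preccurlyeq$, followed by $W\setminus K$, ordered by $\sqsubseteq$. Thus (Agg) holds iff (Top) holds and the aggregate always agrees with $\preccurlyeq'$ on $W\setminus K$.

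Suppose that $\oplus$ has this agreement property. Given a profile with aggregate $\sqsubseteq$ and a nonempty $U$, use Lemma 2 to write $\min(\sqsubseteq,U)=\bigcup_{i\in X}\min(\preccurlyeq_i,U)$. For any $\Psi$ and $S$ with that profile, $\min(\sqsubseteq,U)\setminus K$ is either empty or equal to $\min(\sqsubseteq,U\setminus K)=\min(\preccurlyeq',U\setminus K)$. This is (UF).

Conversely, assume (UF). For each profile, construct the levels successively by setting $T_k=\bigcup_{i\in X}\min(\preccurlyeq_i,R_k)$, where $X$ is provided by (UF) for $U=R_k$. This defines a TQ aggregator. For any $\Psi$ and $S$ with that profile, each $T_k\setminus K$ is either empty or equal to $\min(\preccurlyeq',R_k\setminus K)$. So the aggregate agrees with $\preccurlyeq'$ on $W\setminus K$. □

### Proof of Theorem 4

Fix an odd $n\ge5$ with $n>k$, and take indices modulo $n$. For each $t$, colour the $n$-cycle by
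$$\chi_t(t+i)=i\bmod 2\qquad(0\le i<n).$$
Then $\chi_t(j-1)\neq\chi_t(j)$ unless $j=t$.

In each of the two cases we construct operators $\circledast_t$, one for each $t$, of the required kind. Their states are all the TPOs and their final revision is lexicographic. They will satisfy:

> (★) At each pair $\langle\Phi,S\rangle$, all but at most one of the $\circledast_t$ agree. At singleton inputs, they all agree.

Let $\circledast$ return the majority value. Any $k$ pairs exclude at most $k<n$ of the $\circledast_t$, which gives (ii). It remains to establish (★) and to show that $\circledast$ lies outside the class.

In each case, choose a language with enough worlds, and fix a sentence for each nonempty set of worlds. The serial operators $\ast_t$ will treat equivalent sentences alike and differ only at one state $\Psi$, with order $\preccurlyeq$. So (★) needs checking only there. We write $\langle X_1,\dots,X_m\rangle$ for the TPO whose first levels are $X_1,\dots,X_m$ and whose other worlds follow in the order $\preccurlyeq$. Braces around singleton levels are omitted.

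Note that the lexicographic revision of a TPO by $C$ depends only on its restrictions to $C$ and $W\setminus C$. This already gives agreement at singleton inputs.

**The TQ case.** Let $\preccurlyeq$ have three levels: first $\{o\}$, then $\{e_0,\dots,e_{n-1}\}$, then all other worlds, among them $y$ and $z$. Put
$$A_j=\{e_j,e_{j+1},y\},\qquad D_j=\{e_j\},\qquad E_j=\{e_j,z\},$$
$$P_j^0=\langle\{e_j,e_{j+1}\},y,o\rangle,\qquad P_j^1=\langle\{e_j,e_{j+1}\},o,y\rangle .$$
Both $P_j^0$ and $P_j^1$ are DP revisions of $\preccurlyeq$ by $A_j$. Call these orders *special*. Let $\ast_t$ be lexicographic, except that $\Psi\ast_tA_j=P_j^{\chi_t(j)}$.

Only the sets $A_j$ yield special orders at $\Psi$. To see this, suppose that the lexicographic revision of $\preccurlyeq$ by $B$ is $P_j^a$. Then $B$ is a union of initial levels of $P_j^a$, and $o\notin B$ since $o$ is not first. So $B$ is $A_j$ or $\{e_j,e_{j+1}\}$. The latter would put $e_{j+2}$ before $y$, which $P^a_j$ does not do.

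Put $N_j=\{e_{j-1},e_j,e_{j+1}\}$. Define a single aggregator, for all $t$, by the following rules, where $a\in\{0,1\}$.

1. A profile with set of members $\{P_{j-1}^a,P_j^{1-a},\langle e_j\rangle\}$ goes to $\langle N_j,y,o\rangle$.
2. A profile with set of members $\{P_{j-1}^a,P_j^{1-a},\langle e_j,z\rangle\}$ goes to $\langle N_j,o,y\rangle$.
3. A profile with set of members $\{\langle e_j\rangle,\langle e_j,z\rangle\}$ goes to $\langle e_j,z\rangle$.
4. Any other profile goes to its first non-special member, or to its first member if all are special.

This is a TQ aggregator. In rules 1 and 2, use both special orders for the first level, and then follow the one with superscript 0 or 1 respectively. Rules 3 and 4 follow one member throughout.

*Verification of (★).* Fix $S$.

- Suppose that every member of $S$ is some $A_j$. Then $y\in C$, and the aggregate is $P_j^{\chi_t(j)}$ for a fixed $j$ with $A_j\in S$. The two variants agree on $C\subseteq A_j$, and also on $W\setminus C$, which omits $y$. So all the $\circledast_t$ agree.
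- Suppose that rule 1 or rule 2 applies, with index $j$, for some $t$. Then the same rule applies, with the same output, for every $t\neq j$.
- In all other cases, the aggregate is a non-special order that does not depend on $t$.

*The majority operator lies outside the class.* Suppose that it is a local TQ extension of a DP operator $\ast$, so that (SF) holds. The following three inputs all have conjunction $\{e_j\}$.

- For $\{D_j,E_j\}$, we have $z\prec' o$. Since $o,z\notin D_j$, we have $o\prec_{D_j}z$. So (SF) for $U=\{o,z\}$ gives $z\prec_{E_j}o$.
- For $\{A_{j-1},A_j,D_j\}$, we have $y\prec' o$, while $o\prec_{D_j}y$. So (SF) for $U=\{o,y\}$ gives $y\prec_Ao$ for some $A\in\{A_{j-1},A_j\}$.
- For $\{A_{j-1},A_j,E_j\}$, we have $\min(\preccurlyeq',\{o,y,z\})=\{o\}$. Since $z\prec_{E_j}o$, (SF) gives $o\prec_Ay$ for some $A\in\{A_{j-1},A_j\}$.

Thus, for every $j$, the comparison $y\prec_Ao$ holds for exactly one $A\in\{A_{j-1},A_j\}$. This is impossible, since $n$ is odd.

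**The STQ case.** Now let $\preccurlyeq$ have six levels, in this order:

- $\{o_1\}$;
- $\{o_2\}$;
- all the worlds $e_j$ and $d_j$;
- all the worlds $u_j$;
- all the worlds $v_j$;
- all other worlds, among them the worlds $y_j$.

All named worlds are distinct. Put
$$F_j=\{e_j,e_{j+1},d_j\},\qquad A_j=F_j\cup\{u_j,v_j\},\qquad D_j=\{d_j,u_j,v_j,y_j\},$$
$$Q_j^0=\langle F_j,\{u_j,o_1\},v_j,o_2\rangle,\qquad Q_j^1=\langle F_j,u_j,o_1,\{v_j,o_2\}\rangle .$$
Both $Q_j^0$ and $Q_j^1$ are DP revisions of $\preccurlyeq$ by $A_j$. Let $\ast_t$ be natural revision, except that $\Psi\ast_tA_j=Q_j^{\chi_t(j)}$ and $\Psi\ast_tD_j=\langle d_j,u_j,v_j,y_j\rangle$. Aggregate synchronously. Call a sentence *ordinary* iff its set of models is none of the $A_j$ or $D_j$.

*Verification of (★).* Suppose first that $S$ contains an ordinary sentence $B$. We show, level by level, that the aggregate does not depend on $t$. Its first level is $\bigcup_{A\in S}\min(\preccurlyeq,A)$. Any later remainder $R$ omits $\min(\preccurlyeq,B)$, so $B$ contributes $\min(\preccurlyeq,R)$. By Lemma 1(b), this already contains $\min(Q_j^a,R)\setminus A_j$.

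A world $x\in A_j$ lies in $\min(Q_j^a,R)$ iff it lies in $\min(\preccurlyeq,R\cap A_j)$ and weakly precedes, in $Q_j^a$, every $w\in R\setminus A_j$. For $x\in A_j$ and $w\notin A_j$, whether $x$ weakly precedes $w$ is the same in $Q_j^0$ and $Q_j^1$. So the next level does not depend on $t$, and all the $\circledast_t$ agree.

Suppose instead that $S$ contains no ordinary sentence. Being consistent, it is, up to equivalence of its members, a singleton, or $\{A_j,D_j\}$, or $\{A_{j-1},A_j\}$. Repeated orders do not affect synchronous aggregation, so only the last two cases remain.

- For $\{A_j,D_j\}$, we have $C=\{d_j,u_j,v_j\}$. The aggregate is one of
$$\langle F_j,\{u_j,o_1\},v_j,\{o_2,y_j\}\rangle,\qquad\langle F_j,u_j,\{o_1,v_j\},\{o_2,y_j\}\rangle .$$
These agree on $C$ and on $W\setminus C$. So all the $\circledast_t$ agree, and
$$o_2\sim' y_j.\tag{1}$$

- For $\{A_{j-1},A_j\}$, we have $C=\{e_j\}$. For every $t\neq j$, the aggregate is
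$$\langle F_{j-1}\cup F_j,\ \{u_{j-1},u_j,o_1\},\ \{v_{j-1},v_j,o_2\}\rangle .$$
So at most one operator dissents, and the majority outcome satisfies
$$u_j\sim' o_1\quad\text{and}\quad v_j\sim' o_2.\tag{2}$$

*The majority operator lies outside the class.* Suppose that it is an STQ operator, defined from arbitrary DP operators $\ast$ and $\ast'$. Recall that its posterior then agrees with the aggregate outside $C$.

We first recover part of $\ast$. Let $B$ be some $A_j$ or $D_j$, let $x\in B\setminus\min(\preccurlyeq,B)$, and let $o\in\{o_1,o_2\}$. Put
$$V=\{w\in B:w\prec x\}\cup\{w:w\prec o\}.$$
Choose a $\preccurlyeq$-maximal $w^*\in V$. It lies in $B$. Consider the input
$$S=\{B\}\cup\{\{w,w^*\}:w\in V\},$$
whose conjunction is $\{w^*\}$.

For any DP serial operator, the first level of the synchronous aggregate is $V$. At the second step, each $\{w,w^*\}$ contributes $\min(\preccurlyeq,W\setminus V)=\{o\}$. Now $x$ is minimal among the remaining worlds in $B$, and $o$ is minimal among those outside $B$. So the second level contains $x$ iff $x\preccurlyeq_Bo$. Hence, for any STQ operator, $x\preccurlyeq' o$ iff $x\preccurlyeq_Bo$.

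This input contains the ordinary sentence $\{w^*\}$, so $\circledast$ agrees with $\circledast_0$ on it. Therefore $\ast$ and $\ast_0$ agree on whether $x\preccurlyeq_Bo$. In particular, $\ast$ satisfies
$$u_j\preccurlyeq_{A_j}o_1\prec_{A_j}v_j\preccurlyeq_{A_j}o_2,\qquad y_j\preccurlyeq_{D_j}o_1 .$$
So $\preccurlyeq_{D_j}$ begins with the levels $d_j,u_j,v_j$, and $\preccurlyeq_{A_j}$ is determined except for two possible ties. Say that $j$ has *type 1* iff $u_j\sim_{A_j}o_1$, and *type 2* iff $v_j\sim_{A_j}o_2$.

- No $j$ has both types. Otherwise the aggregate for $\{A_j,D_j\}$ would begin $F_j,\{u_j,o_1\},\{v_j,o_2\}$. This gives $o_2\prec' y_j$, contrary to (1).
- One of $j-1$ and $j$ has type 1. Otherwise the second level of the aggregate for $\{A_{j-1},A_j\}$ would be $\{u_{j-1},u_j\}$. This gives $u_j\prec' o_1$, contrary to (2). That level is therefore $\{u_{j-1},u_j,o_1\}$.
- One of $j-1$ and $j$ has type 2. Otherwise the third level would be $\{v_{j-1},v_j\}$. This gives $v_j\prec' o_2$, again contrary to (2).

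Thus, for every $j$, exactly one of $j-1$ and $j$ has type 1. This is impossible, since $n$ is odd. □
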